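\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\PA}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Lang}{\mathsf{L}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\Yes}{\mathsf{Yes}}
\newcommand{\No}{\mathsf{No}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\score}{\mathsf{sc}}
\newcommand{\lkill}{\mathsf{kill}}
\newcommand{\lmark}{\mathsf{mark}}
\newcommand{\lswap}{\mathsf{swap}}

\title{Las Vegas Determinization of $\omega$-Automata by Sampling One Component at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
Divide-and-conquer determinization treats the strongly connected components (SCCs) of an $\omega$-automaton separately, but it runs the results in parallel, so their sizes multiply.
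We show that coin tosses turn this product into a sum.
Our target is a \emph{Las Vegas automaton}: a finite one-way probabilistic automaton that, on every infinite word fixed in advance, gives a wrong verdict with probability $0$ and no verdict with probability at most $\varepsilon$.
For every $\varepsilon>0$, a nondeterministic Emerson-Lei automaton with $n$ states and $\ell$ colors has a Las Vegas automaton with $2^{O(\ell+n\log n)}$ states, in which only the transition probabilities depend on $\varepsilon$.
For $\varepsilon=0$, doubly exponentially many states can be necessary already when $\ell=n$.
For B\"uchi automata whose nondeterministic accepting SCCs have at most $k$ states, we obtain $2^{O(n+k\log k)}$ states.
In particular, for fixed $0<\varepsilon<1/2$ elevator automata cost $2^{\Theta(n)}$ states, while deterministic Emerson-Lei automata for them can need $(n-1)!$.
The lower bounds use alphabets that grow with $n$.
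For unrestricted B\"uchi automata our bound remains $2^{O(n\log n)}$.
\end{abstract}

\section{Introduction}

Nondeterministic automata on infinite words are a standard format for linear-time specifications.
Several tasks, such as the analysis of stochastic systems, are much easier with a device that follows a single run while the word is being produced.
The usual way to get such a device is determinization.

On finite words, determinizing an automaton with $n$ states costs $2^n$ states.
On infinite words the cost is higher and grows with the acceptance condition.
It is $2^{\Theta(n\log n)}$ for nondeterministic B\"uchi automata (NBAs)~\cite{Safra,Loding,Piterman,Schewe,CZ}, and it reaches $2^{\Theta(n^2\log n)}$ for state-based Streett automata~\cite{CaiZhang}.
For nondeterministic Emerson-Lei automata (NELAs), whose acceptance condition is an arbitrary Boolean formula, it is doubly exponential~\cite{SV}.

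Li, Turrini, Feng, Vardi and Zhang~\cite{LTFVZ} attack this cost by dividing an NBA into its strongly connected components (SCCs).
They determinize each SCC by a construction suited to its type and combine the verdicts by an Emerson-Lei condition.
The pieces become small, but the output is their Cartesian product.
Moreover, even a deterministic SCC contributes a factorial, because its runs have to be ordered.
A deterministic automaton can avoid neither of these costs (cf.\ Theorem~\ref{thm:det}).

In this paper we ask whether the pieces have to run at the same time.
Acceptance depends only on what happens infinitely often, so an automaton that can toss coins might inspect one piece for a while and then move to another.
The difficulty is to decide when to move.
The events that matter can be arbitrarily far apart, so a random timeout may fail to connect all but finitely many of them.
Waiting for the next event is no better, since it may never come.
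As there are infinitely many inspections, a fixed risk of waiting forever, however small, adds up to certain failure.

We resolve this with small deterministic \emph{monitors} that can be launched at any position of the word.
An inspection launches the same monitor at two consecutive positions and lasts until the two copies agree.
Our monitors are built so that, at every position of every word, only boundedly many pairs of consecutive launches disagree.
Hence only boundedly many inspections could ever be infinite.
By starting inspections rarely, we avoid all of these with probability $1-\varepsilon$, and we still see the decisive events infinitely often.
The result is a \emph{Las Vegas automaton}: it errs with probability $0$ and stays undecided with probability at most $\varepsilon$.

\paragraph*{\bf Contributions.}
First, we give a Las Vegas determinization whose size is that of the subset construction times a \emph{sum} over the components, independently of $\varepsilon>0$ (cf.\ Theorem~\ref{thm:main}).
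Second, we deduce that it is singly exponential for every acceptance condition: $2^{O(\ell+n\log n)}$ states suffice for $\ell$ colors, hence $2^{O(n\log n)}$ for every state-based Muller, Streett or Rabin condition (cf.\ Corollary~\ref{cor:nela}).
Third, we reach $2^{O(n)}$ states for elevator NBAs, for finitely ambiguous NBAs, and for NBAs whose nondeterministic accepting SCCs have $O(n/\log n)$ states (cf.\ Corollary~\ref{cor:nba}).
Finally, we prove lower bounds over growing alphabets.
They show that the doubly exponential cost returns at $\varepsilon=0$, and that the factor $2^n$ cannot be removed (cf.\ Theorems~\ref{thm:zero} and~\ref{thm:subset}).
Table~\ref{tab} summarizes the gaps.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{6pt}
\caption{Worst-case number of states for inputs with $n$ states and fixed $0<\varepsilon<1/2$. Both targets may use any Emerson-Lei condition.}
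\label{tab}
\begin{tabular}{l|cc}
input & deterministic & Las Vegas\\
\hline
\rule{0pt}{3ex}NELA with $n$ colors & $2^{2^{\Omega(n)}}$ & $2^{O(n\log n)}$\\
elevator NBA & at least $(n-1)!$ & $2^{\Theta(n)}$\\
NBA with SCCs of size at most $\sqrt n$ & $2^{\Omega(n\log n)}$ & at most $2^{(1+o(1))n}$
\end{tabular}
\end{table}

The results have two limits.
The input must not depend on the coins, so we claim nothing for games or for schedulers that observe the automaton.
Also, we do not improve on $2^{O(n\log n)}$ for worst-case NBAs.

The main text gives the proof ideas, and Appendix~\ref{app} contains the full proofs.

\section{Preliminaries}
\label{sec:prelim}

We write $w=w[0]w[1]\cdots$ for an infinite word over a finite alphabet $\Sigma$.
``Almost all positions'' means all but finitely many.

\begin{definition}
A \emph{NELA} is a tuple $\A=(Q,I,\delta,\Gamma,\mathsf p,\Acc)$ with finite sets $Q$ of states and $\Gamma$ of colors, initial states $I\subseteq Q$, transitions $\delta\subseteq Q\times\Sigma\times Q$, a coloring $\mathsf p\colon\delta\to2^\Gamma$, and a Boolean formula $\Acc$ over the atoms $\Inf(c)$, $c\in\Gamma$.
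\end{definition}
A run satisfies $\Inf(c)$ if it sees $c$ infinitely often, and $\Fin(c)$ abbreviates $\neg\Inf(c)$.
The language $\Lang(\A)$ consists of the words having a run from $I$ that satisfies $\Acc$.
A NELA is \emph{deterministic} (a DELA) if it has one initial state and at most one successor for each state and letter.
An NBA has a single color, whose transitions are called \emph{accepting}, and requires it infinitely often.
Any condition on the set of states visited infinitely often can be expressed with $|Q|$ colors, by coloring each transition with its source.

We classify the SCCs of an NBA as in~\cite{LTFVZ}.
An SCC is \emph{accepting} if it has an internal accepting transition.
It is \emph{inherently weak} (an IWC) if all of its cycles, or none of them, contain an accepting transition.
Any other SCC is a \emph{DAC} if each of its states has at most one successor inside the SCC per letter, and a \emph{NAC} otherwise.
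An \emph{elevator} NBA has no NACs~\cite{HLS}.
An NBA is \emph{finitely ambiguous} if no word has infinitely many accepting runs.

A \emph{probabilistic automaton} has finitely many states, an initial state, a probability distribution on successors for each state and letter, and a coloring of its transitions.
Each word $w$ induces a probability measure $\Pr_w$ on its runs~\cite{BGB}.

\begin{definition}
An \emph{$\varepsilon$-Las Vegas automaton} for $L\subseteq\Sigma^\omega$ is a probabilistic automaton with two mutually exclusive acceptance formulas $\Yes$ and $\No$ such that
\begin{itemize}
\item $\Pr_w[\Yes]\ge1-\varepsilon$ and $\Pr_w[\No]=0$ for every $w\in L$;
\item $\Pr_w[\No]\ge1-\varepsilon$ and $\Pr_w[\Yes]=0$ for every $w\notin L$.
\end{itemize}
\end{definition}
Like a DELA, such an automaton is complemented at no cost.
If $L$ is $\omega$-regular and the word is produced by any stochastic process independent of the coins, then integrating over $w$ gives $\Pr[\Yes]\le\Pr[w\in L]\le\Pr[\Yes]+\varepsilon$.

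Given $\A$ and $w$, let $S_0=I$ and $S_{t+1}=\delta(S_t,w[t])$.
The pieces into which we divide $\A$ are the following.

\begin{definition}
A \emph{component} of $\A$ is a tuple $B=(C,\Delta,F_1,\dots,F_g)$ with $g\ge1$, $\emptyset\ne C\subseteq Q$, and $F_i\subseteq\Delta\subseteq\delta\cap(C\times\Sigma\times C)$.
A \emph{path} of $B$ over $w$ is a sequence $q_uq_{u+1}\cdots$ with $q_u\in S_u\cap C$ and $(q_t,w[t],q_{t+1})\in\Delta$ at each step.
We say that $B$ \emph{accepts} $w$ if some infinite path takes transitions of every $F_i$ infinitely often.
A finite set $\BB$ of components is a \emph{decomposition} of $\A$ if $\Lang(\A)$ is the set of words accepted by some $B\in\BB$.
\end{definition}
We allow the sets $\Delta$ and $F_i$ used at position $t$ to depend on $S_t$.
This is needed only for finitely ambiguous NBAs.

\begin{proposition}
\label{prop:dec}
The accepting SCCs of an NBA form a decomposition with $g=1$.
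A NELA with $\ell\ge1$ colors has a decomposition into at most $2^\ell$ components, each with $g\le\ell$.
\end{proposition}
The first claim holds because every run is eventually trapped in an SCC.
For the second, take one component for each $K\subseteq\Gamma$ that satisfies $\Acc$.
It has $C=Q$, the transitions whose colors all lie in $K$, and for each $c\in K$ the set $F_c$ of those that carry $c$.
If $K=\emptyset$, we use the single set $F_1=\Delta$.

\section{Monitoring Algorithms for Components}
\label{sec:mon}

Throughout this section we fix a word $w$ and a component $B=(C,\Delta,F_1,\dots,F_g)$ with $k=|C|$ states.
We first describe acceptance by a descending chain of sets defined in the limit.
We then show that a monitor launched late enough can compute this chain by looking at cardinalities.

\subsection{Levels of a Component}

For $X\subseteq C$, let $\Delta_t(X)$ be the set of $\Delta$-successors of $X$ on $w[t]$.
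For even $j$, let $F^j_t(X)$ be the set of $F_i$-successors of $X$ on $w[t]$, where $i\equiv j/2\pmod g$.
A sequence $T=(T_t)$ of subsets of $C$, defined from some position on, is \emph{closed} if $\Delta_t(T_t)\subseteq T_{t+1}$.
For $j\ge1$, the \emph{$j$-trial over $T$ started at $u$} is the sequence $(U_t)_{t\ge u}$ given by
\begin{equation}
\label{eq:trial}
\begin{aligned}
U_u&=T_u, &\quad U_{t+1}&=\Delta_t(U_t) &\quad&\text{if $j$ is odd,}\\
U_u&=\emptyset, & U_{t+1}&=\Delta_t(U_t)\cup F^j_t(T_t) &&\text{if $j$ is even.}
\end{aligned}
\end{equation}
An odd trial follows the paths that were in $T$ at position $u$.
An even trial collects the paths that have taken an $F_i$-transition from $T$ since then.

The \emph{score} of $X\subseteq C$ is $\score_j(X)=k-|X|$ for odd $j$ and $\score_j(X)=|X|$ for even $j$.
We say that $X$ \emph{$j$-dominates} $Y$ if $X\subseteq Y$ for odd $j$, or $X\supseteq Y$ for even $j$.
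In that case $\score_j(X)\ge\score_j(Y)$, with equality only if $X=Y$.

\begin{lemma}
\label{lem:limit}
Let $T$ be closed and $j\ge1$.
There are a $j$-trial $T'$ over $T$ and a position $\tau$ such that, for $\theta=\limsup_t\score_j(T'_t)$:
(1)~$T'$ is closed, and $T'_t\subseteq T_t$ and $\score_j(T'_t)\le\theta$ for all $t\ge\tau$;
(2)~every $j$-trial over $T$ started at or after $\tau$ reaches the score $\theta$, never exceeds it, and equals $T'$ from the first position where it reaches it.
\end{lemma}
The reason is that earlier trials dominate later ones, so at most $k$ trials stay different from the next one forever.

We start from the closed sequence $T^0_t=S_t\cap C$.
Applying Lemma~\ref{lem:limit} to $T^{j-1}$ and $j$ yields a sequence $T^j$, called \emph{level $j$}, with a number $\theta^*_j$ and a position $\tau_j$.
Each level is unique up to finitely many positions.

\begin{lemma}
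\label{lem:levels}
(1)~If $B$ accepts $w$, then each level is nonempty at almost all positions.
(2)~Otherwise, level $2gk+1$ is empty at almost all positions.
\end{lemma}
An accepting path eventually belongs to each level.
Conversely, if the levels stop shrinking before they become empty, they contain an accepting path.

We call $d\ge1$ a \emph{depth bound} of $B$ if, for every word that $B$ does not accept, level $d$ is empty at almost all positions.
For such a $d$, Lemma~\ref{lem:levels} gives
\begin{equation}
\label{eq:positive}
B\text{ accepts }w\quad\Longleftrightarrow\quad\theta^*_d\ne\score_d(\emptyset).
\end{equation}

\subsection{Depth of IWCs, DACs and NACs}

The type of an SCC enters our construction only through its depth.
For NACs, the depth is bounded by the ranks used in complementation~\cite{KV}.
We say that a component with $g=1$ has \emph{rank at most $2r$} if, for every word that it does not accept, the pairs $(q,t)$ with $q\in S_t\cap C$ can be ranked in $\{0,\dots,2r\}$ as follows.
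Ranks never increase along $\Delta$, no $F_1$-transition keeps an odd rank, and every infinite path ends up in an odd rank.

\begin{lemma}
\label{lem:depth}
(1)~An accepting IWC has depth bound $1$.
(2)~A DAC has depth bound $2$.
(3)~A NAC with $k$ states has depth bound $2k+1$, and a component of rank at most $2r$ has depth bound $2r+1$.
(4)~A finitely ambiguous NBA has a decomposition into one component with depth bound $3$.
\end{lemma}

\subsection{Successor Computation inside a Monitor}

Fix a depth bound $d$ and let $\theta^*=(\theta^*_1,\dots,\theta^*_d)$.
Since the levels are nested, the odd coordinates of $\theta^*$ are nondecreasing and the even ones are nonincreasing.
Let $\Theta_B$ be the set of vectors in $\{0,\dots,k\}^d$ with these two properties, ordered lexicographically.
It does not depend on $w$, and
\begin{equation}
\label{eq:theta}
|\Theta_B|=\binom{k+\lceil d/2\rceil}{k}\binom{k+\lfloor d/2\rfloor}{k}.
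\end{equation}

Each $\theta\in\Theta_B$ gives a deterministic \emph{monitor} $(B,\theta)$, which tests the guess $\theta=\theta^*$.
A configuration is either the sink $\bot$ or a tuple $(j;U_1,\dots,U_{\min(j,d)})$ with a \emph{phase} $1\le j\le d+1$ and subsets $U_i$ of $C$.
It is \emph{complete} if $j=d+1$.
We write $U_0$ for the current set $S_t\cap C$.
To \emph{settle} a configuration, we proceed as follows.
\begin{enumerate}
\item If $\score_i(U_i)>\theta_i$ for some stored set $U_i$, return $\bot$.
\item If $j\le d$ and $\score_j(U_j)=\theta_j$, increase $j$ by one. If the new $j$ is at most $d$, store $U_j=U_{j-1}$ when $j$ is odd and $U_j=\emptyset$ when $j$ is even. Go to step~1.
\item Otherwise, return the configuration.
\end{enumerate}
To \emph{launch} the monitor at position $s$, we settle $(1;S_s\cap C)$.
To read a letter, we update all stored sets simultaneously and then settle.
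The set $U_i$ is updated by the rule~\eqref{eq:trial} for $i$-trials, with $U_{i-1}$ in place of $T_t$.
The sets always satisfy $U_0\supseteq U_1\supseteq\cdots$.
Let $x_s(t)$ be the configuration at position $t\ge s$ of the copy launched at $s$.

\begin{lemma}
\label{lem:monitor}
Let $\tau=\max_{j\le d}\tau_j$ and consider a monitor $(B,\theta)$.
\begin{enumerate}
\item[(1)] If $\theta=\theta^*$, every copy launched at or after $\tau$ becomes complete and stays complete. If $\theta>\theta^*$, no such copy ever becomes complete.
\item[(2)] For every $\theta$ and every $t$, at most $d(k+1)+1$ positions $s<t$ satisfy $x_s(t)\ne x_{s+1}(t)$.
\item[(3)] Over all words and all $s<t$, the triple $(S_t\cap C,x_s(t),x_{s+1}(t))$ takes at most $(d+2)^2(2d+3)^k$ values.
\end{enumerate}
\end{lemma}
Statement~(1) follows from Lemma~\ref{lem:limit}, one level at a time.
Statement~(2) is the key property, and it must hold also for wrong guesses and early launches.
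This is why a monitor keeps the sets of the phases that it has passed.
Suppose that a later copy reaches a threshold while an earlier copy is not in $\bot$.
The earlier copy holds a dominating set whose score does not exceed that threshold, so the two sets are equal.
Thus the copies are linearly ordered by their launch positions.

As an example, consider a DAC, where $d=2$.
The set $U_1$ follows the runs that were in the DAC at the launch, and phase~1 ends when they occupy exactly $k-\theta_1$ states.
Phase~2 ends when $\theta_2$ of these runs have taken an accepting transition.
If two more runs of $U_1$ merge, or one more leaves the DAC, the monitor enters $\bot$.

\section{Determinization of NELAs to Las Vegas Automata}
\label{sec:main}

Let $\A$ be a NELA with $n$ states and let $\BB$ be a decomposition, which we may assume nonempty.
Suppose that $B\in\BB$ has $k_B$ states and depth bound $d_B$.
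Let $\MM$ be the set of all monitors $(B,\theta)$.
Given $\varepsilon>0$, put
\[
\Lambda=\sum_{(B,\theta)\in\MM}\bigl(d_B(k_B+1)+2\bigr),
\qquad
\eta=\frac{\min(\varepsilon,1/2)}{\Lambda}.
\]
We construct a probabilistic automaton $\PA$ that runs at most one pair of copies at a time.

\paragraph*{\bf Macrostates.}
A macrostate is either \emph{idle}, of the form $(S,\idle)$, or \emph{busy}, of the form $(S,M,x,x')$.
Here $S\subseteq Q$, $M\in\MM$, and $x,x'$ are configurations of $M$.
The initial macrostate is $(I,\idle)$, and we keep only the reachable ones.

\paragraph*{\bf Transition function.}
On a letter $a$, the set $S$ always becomes $S'=\delta(S,a)$.
\begin{enumerate}
\item[(i)] From $(S,\idle)$, each monitor $M$ is \emph{picked} with probability $\eta$. The successor is then $(S',M,x,x')$, where $x$ is obtained by launching $M$ on $S$ and reading $a$, and $x'$ by launching $M$ on $S'$. With the remaining probability the successor is $(S',\idle)$.
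\item[(ii)] From $(S,M,x,x')$ with $x\ne x'$, both configurations read $a$.
\item[(iii)] From $(S,M,x,x)$, the successor is $(S',\idle)$.
\end{enumerate}

\paragraph*{\bf Colors.}
Transitions leaving an idle macrostate have the color $\idle$.
Transitions leaving $(S,M,x,x')$ have the color $M$ if $x$ is complete, and no color otherwise.

\paragraph*{\bf Acceptance formulas.}
For each component, we apply the test~\eqref{eq:positive} to the largest guess that is seen infinitely often:
\[
\varphi_B=\bigvee_{\substack{\theta\in\Theta_B\\ \theta_{d_B}\ne\score_{d_B}(\emptyset)}}
\Bigl(\Inf(B,\theta)\wedge\bigwedge_{\theta'>\theta}\Fin(B,\theta')\Bigr).
\]
We set $\Yes=\Inf(\idle)\wedge\bigvee_B\varphi_B$ and $\No=\Inf(\idle)\wedge\neg\bigvee_B\varphi_B$.

\begin{theorem}
\label{thm:main}
For every $\varepsilon>0$, (1)~$\PA$ is an $\varepsilon$-Las Vegas automaton for $\Lang(\A)$, and (2)~it has at most
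\[
2^n+\sum_{B\in\BB}2^{n-k_B}\cdot|\Theta_B|\cdot(d_B+2)^2\cdot(2d_B+3)^{k_B}
\]
macrostates.
Only its transition probabilities depend on $\varepsilon$.
\end{theorem}
By Lemma~\ref{lem:monitor}(2), at most $\Lambda$ picks can keep $\PA$ busy at a given position, and each is made with probability at most $\eta$.
This bounds the probability of staying busy forever.
It also shows that $\PA$ is likely to be idle at any prescribed position, so the word cannot hide the decisive launches by placing them rarely.

\begin{corollary}
\label{cor:nela}
For every $\varepsilon>0$, a NELA with $n$ states and $\ell\ge1$ colors has an $\varepsilon$-Las Vegas automaton with $2^{O(\ell+n\log n)}$ states.
In particular, $2^{O(n\log n)}$ states suffice whenever acceptance depends only on the set of states visited infinitely often.
\end{corollary}

\begin{corollary}
\label{cor:nba}
For every $\varepsilon>0$ and $k\ge2$, an NBA with $n$ states has an $\varepsilon$-Las Vegas automaton with
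\begin{enumerate}
\item[(1)] $O(n^2\,7^n)$ states if it is an elevator NBA;
\item[(2)] $2^{O(n+k\log k)}$ states if its NACs have at most $k$ states each;
\item[(3)] $n\,2^{n+O(k\log k)}$ states if its accepting SCCs have at most $k$ states each;
\item[(4)] $O(n^3\,9^n)$ states if it is finitely ambiguous;
\item[(5)] $2^{O(n)}(r+1)^n$ states if its accepting SCCs have rank at most $2r\le2n$.
\end{enumerate}
\end{corollary}
The hidden constants depend neither on $\varepsilon$ nor on the alphabet.
For $k=o(n/\log n)$, bound~(3) is $2^{(1+o(1))n}$, which is essentially the cost of determinization on finite words.

\section{Lower Bounds}
\label{sec:lower}

Our first two bounds use one family of languages.
Let $G$ be a permutation group on a finite nonempty set $X$ of \emph{places}, each holding one \emph{token}.
The letters are generators $\pi$ of $G$, which move the token on each place $x$ to $\pi(x)$, and letters $\lkill_x$ and $\lmark_x$ for $x\in X$.
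These kill or mark the token currently on $x$, which remains there in both cases.
Let $L_G$ be the set of words in which some token is marked infinitely often and killed only finitely often.

The language $L_G$ has an elevator NBA with $|X|+1$ states.
Its initial state loops on all letters and can jump to any place.
From there the automaton follows a token, blocks when it is killed, and takes an accepting transition when it is marked.
The accepting SCCs are the orbits of $G$.

\begin{theorem}
\label{thm:det}
Every DELA for $L_G$ has at least $|G|$ states.
Hence an elevator NBA with DACs of sizes $k_1,\dots,k_m$ and one further state can require $\prod_ik_i!$ deterministic states.
\end{theorem}
So the product of factorials in~\cite{LTFVZ} is necessary for deterministic automata, whatever their Emerson-Lei condition.
One orbit of size $n-1$, and orbits of size $\lfloor\sqrt n\rfloor$, give the lower bounds in the last two rows of Table~\ref{tab}.

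Next we show that coins alone do not account for Corollary~\ref{cor:nela}.
The permission to stay undecided is essential.

\begin{theorem}
\label{thm:zero}
For every $m\ge1$ there is a NELA with $2m+2$ states, $2m+2$ colors, $3\cdot2^m$ letters and an acceptance formula of size $O(m)$, such that every $0$-Las Vegas automaton for its language has at least $2^{2^m}$ states.
In particular, so has every DELA.
\end{theorem}
The language has $2^m$ pairs of tokens that can be swapped independently.
To be correct on one pair, an automaton must commit itself, with positive probability, to tracking that pair for as long as the pair is neither killed nor marked.
If it may never fail, it must still be correct on the other pairs after this commitment.
It thus ends up tracking all of them.

\begin{theorem}
\label{thm:subset}
For every $n\ge2$ there is a finitely ambiguous elevator NBA with $n$ states and singleton SCCs for which every $\varepsilon$-Las Vegas automaton with $\varepsilon<1/2$ has at least $2^{(1-H(\varepsilon))(n-1)}$ states, where $H$ is the binary entropy.
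\end{theorem}
For fixed $0<\varepsilon<1/2$, the cost is therefore $2^{\Theta(n)}$ for elevator NBAs, for finitely ambiguous NBAs, and for NBAs with NACs of size $O(n/\log n)$.
A state space that works for all $\varepsilon>0$, as ours does, needs $2^{n-1}$ states.

\section{Related Work}

The closest work is that of Li et al.~\cite{LTFVZ}.
From it we take the classification of SCCs, the shared subset construction, and the disjunction of one parity-like condition per component.
Fisman and Lustig~\cite{FL} build one module for each value of a width parameter of the word, much as we have one monitor for each guess.
John et al.~\cite{JJBK} determinize NELAs by splitting the acceptance condition into disjuncts.
All these constructions run their parts in parallel.
The recent work of Alexaj et al.~\cite{AHLLM} exploits the elevator structure of NELAs for complementation.

Our levels are a forward counterpart of the ranks of Kupferman and Vardi~\cite{KV}.
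The argument behind Lemma~\ref{lem:levels}(2) is the breakpoint argument of~\cite{MH,Safra}.
Recognizing a set by its cardinality goes back at least to inductive counting~\cite{Imm,Sze}.
The pruning in Lemma~\ref{lem:depth}(4) is due to Li, Vardi and Zhang~\cite{LVZ}.
What makes sampling possible is Lemma~\ref{lem:monitor}(2) together with the stopping rule based on consecutive launches, and we know of no earlier use of either.

Probabilistic $\omega$-automata are studied by Baier, Gr\"o{\ss}er and Bertrand~\cite{BGB} and by Chadha, Sistla and Viswanathan~\cite{CSV}.
The former show that, under acceptance with positive probability, particular languages have exponentially smaller probabilistic than nondeterministic automata.
That semantics allows the acceptance probability to be arbitrarily small on words of the language.
We need a bound that is uniform over all words, for the language and for its complement.
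The singly exponential semi-deterministic automata of Courcoubetis and Yannakakis~\cite{CY} suffice for the analysis of finite probabilistic systems, but they retain a nondeterministic jump.
On finite words, one-way Las Vegas automata are at most quadratically smaller than deterministic ones~\cite{HS}.
Corollary~\ref{cor:nela} and Theorem~\ref{thm:zero} show that no polynomial relation holds on infinite words.

Factorial lower bounds for deterministic Rabin automata are due to L\"oding~\cite{Loding}.
We include Theorem~\ref{thm:det} because our comparison is with arbitrary Emerson-Lei conditions.
Safra and Vardi~\cite{SV} proved the doubly exponential bound for complementing NELAs, and Theorem~\ref{thm:zero} borrows their idea of storing a bit vector in the acceptance condition.
Their bound does not apply to Las Vegas automata, since a set of wrong runs of probability $0$ is allowed.
Theorem~\ref{thm:subset} is the standard bound for random access codes~\cite{ANTV}.

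\section{Conclusion and Future Work}

We have shown that the parts of a divide-and-conquer determinization can be sampled one at a time, at the price of an arbitrarily small probability of getting no verdict.
For inputs independent of the coins, this removes one exponential from the determinization of Emerson-Lei automata and the factorial from that of elevator automata.

The main open problem is the Las Vegas complexity of unrestricted NBAs, which we leave between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.
The logarithm has a single source.
A monitor with the right guess needs only its last two sets, but we keep all of them so that Lemma~\ref{lem:monitor}(2) holds for wrong guesses too.
We have also not tried to reduce the number of colors, which can be exponential, or to evaluate the construction empirically.

\appendix

\section{Formal Proofs}
\label{app}

\subsection{Proof of Lemma~\ref{lem:limit}}

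Let $U^u$ be the $j$-trial over $T$ started at $u$.
It is closed by~\eqref{eq:trial}.
Since $T$ is closed and $F_i\subseteq\Delta$, induction on $t$ gives $U^u_t\subseteq T_t$.

Let $u\le v$.
The set $U^v_v$ is $T_v$ for odd $j$ and $\emptyset$ for even $j$, so $U^u_v$ $j$-dominates it.
Both trials then undergo the same monotone updates.
Hence $U^u_t$ $j$-dominates $U^v_t$ for all $t\ge v$, and once the two are equal they remain equal.

Call $u$ \emph{exceptional} if $U^u_t\ne U^{u+1}_t$ for all $t>u$.
For fixed $t$, the score of $U^u_t$ lies in $\{0,\dots,k\}$ and is nonincreasing in $u$.
It drops after each exceptional $u<t$.
So at most $k$ positions are exceptional.
Let $u_0$ be a position beyond all of them and put $T'=U^{u_0}$.
Every trial started at or after $u_0$ eventually equals $T'$.

Choose $\tau\ge u_0$ such that $\score_j(T'_t)\le\theta$ for all $t\ge\tau$.
This gives~(1).
A trial started at or after $\tau$ is dominated by $T'$.
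So its score never exceeds $\theta$, and when the score is $\theta$ the trial equals $T'$.
The score $\theta$ is reached because the trial eventually equals $T'$, which has this score infinitely often.
\qed

\subsection{Proof of Lemma~\ref{lem:levels}}

\subsubsection*{Statement (1): accepted words.}
Take an infinite path that uses every $F_i$ infinitely often.
It lies in $T^0$.
Suppose that it lies in $T^{j-1}$ from some position $u\ge\tau_j$ on.
The $j$-trial started at $u$ contains the path from $u$ on if $j$ is odd, and from its next transition in the relevant set $F_i$ on if $j$ is even.
This trial eventually equals $T^j$.
By induction, the path eventually lies in each level.

\subsubsection*{Statement (2): rejected words.}
For odd $j$ we have $T^j_{t+1}=\Delta_t(T^j_t)$, and we put $m_j=\liminf_t|T^j_t|$.
Let $j<j'$ be odd.
Then $T^{j'}_t\subseteq T^j_t$ for large $t$, and equality persists once it holds.
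So either the two levels are eventually equal, or $m_{j'}<m_j$.

Suppose that level $2gk+1$ is not eventually empty.
Being an odd level, it is then never empty.
The $k+1$ numbers $m_1\ge m_{2g+1}\ge\dots\ge m_{2gk+1}$ thus lie in $\{1,\dots,k\}$, and two consecutive ones are equal.
Hence, for some odd $j$, all of $T^j,T^{j+1},\dots,T^{j+2g}$ eventually coincide with one sequence $X$ of nonempty sets, and $X_{t+1}=\Delta_t(X_t)$.

Fix $i\le g$ and a large position $u$.
Some even $j'$ between $j$ and $j+2g$ uses the set $F_i$.
The $j'$-trial over $X$ started at $u$ equals $X_t$ at some $t>u$.
So each state of $X_t$ is reached from some $X_v$ with $u\le v<t$ by a path that begins with an $F_i$-transition.
This path extends backwards to $X_u$.

Repeating this with $i$ running cyclically through $1,\dots,g$, we get positions $u_0<u_1<\cdots$ such that each state of $X_{u_{h+1}}$ is reached from $X_{u_h}$ through a transition of the next set $F_i$ in turn.
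K\"onig's lemma gives an infinite path from $X_{u_0}\subseteq S_{u_0}\cap C$ that uses every $F_i$ infinitely often.
Thus $B$ accepts $w$.
\qed

\subsection{Proof of Lemma~\ref{lem:depth}}

In each bound below, $w$ is a word that the component does not accept.

\subsubsection*{Statement (1): IWCs.}
If $T^1$ were never empty, K\"onig's lemma would give an infinite path inside the SCC.
Every cycle of the SCC contains an accepting transition, so this path would be accepting.
Hence $T^1$ becomes empty, and then it stays empty.

\subsubsection*{Statement (2): DACs.}
By determinism, $|T^1_t|$ is nonincreasing and so eventually constant.
From then on, $T^1$ consists of finitely many disjoint infinite paths, and all $\Delta$-transitions from $T^1$ lie on them.
None of these paths is accepting.
So every $2$-trial started late enough is always empty, and $T^2$ is eventually empty.

\subsubsection*{Statement (3): NACs.}
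The bound $2k+1$ is Lemma~\ref{lem:levels}(2).
Given a ranking, we show by induction on $j\le2r+1$ that at almost all positions the states of $T^j$ have rank at most $2r-j$.
This is clear for $j=0$.
For the step, let $\rho=2r-j+1$ and take a $j$-trial started at some $u\ge\tau_j$ from which on $T^{j-1}$ has ranks at most $\rho$.

If $j$ is odd, then $\rho$ is even.
A state of rank $\rho$ in the trial is reached from position $u$ by a path of constant rank $\rho$.
No such path is infinite, so by K\"onig's lemma these states disappear.
If $j$ is even, then $\rho$ is odd.
Every $F_1$-transition from $T^{j-1}$ then leads to a rank below $\rho$, so the whole trial has ranks below $\rho$.
In both cases the trial eventually equals $T^j$, which completes the induction.
For $j=2r+1$, the level is eventually empty.

\subsubsection*{Statement (4): finitely ambiguous NBAs.}
Order $Q$ and let $C=Q$.
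At position $t$, keep for each state of $S_{t+1}$ only the transition from its least predecessor in $S_t$.
Let $F_1$ consist of the accepting transitions that are kept.

Every word accepted by this component is in $\Lang(\A)$.
Conversely, let $\rho$ be an accepting run.
Each position $t$ at which $\rho[t+1]$ has a predecessor in $S_t$ other than $\rho[t]$ yields an accepting run whose last difference from $\rho$ is at $t$.
By finite ambiguity there are finitely many such positions, so $\rho$ eventually uses only kept transitions.
Thus the component is a decomposition.

Every path of the component extends uniquely back to position $0$, and two such paths never meet after they differ.
So there are at most $|Q|$ infinite paths from position $0$.
If none is accepting, they take no $F_1$-transition after some position.
No infinite path then meets a $2$-trial started after that position, and so none meets $T^2_t$ for large $t$.
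By K\"onig's lemma, every late $3$-trial becomes empty, and so does $T^3$.
\qed

\subsection{Proof of Lemma~\ref{lem:monitor}}

\subsubsection*{Statement (1): correctness.}
Let $\theta$ agree with $\theta^*$ on the first $i-1$ coordinates, where $1\le i\le d+1$, and launch a copy at $s\ge\tau$.
We claim that it enters each phase $j\le i$, and that at this moment $U_h$ equals $T^h$ for all $h<j$.

This is trivial for $j=1$.
Suppose that it holds for some $j<i$.
From then on, the sets $U_h$ with $h<j$ follow the levels $T^h$, and $U_j$ is a $j$-trial over $T^{j-1}$ started at or after $\tau$.
By Lemma~\ref{lem:limit}, none of these sets exceeds its threshold, and $U_j$ reaches the score $\theta^*_j=\theta_j$.
When it first does, it equals $T^j$ and the copy enters phase $j+1$.
This proves the claim.

If $\theta=\theta^*$, take $i=d+1$.
The copy becomes complete, and its sets follow the levels forever, so it never enters $\bot$.
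If $\theta>\theta^*$, let $i$ be the first coordinate where they differ.
In phase $i$ the score of $U_i$ is at most $\theta^*_i<\theta_i$, so the copy never passes this phase.

\subsubsection*{Statement (2): few disagreements.}
For configurations $x=(j;U_1,\dots)$ and $x'=(j';U'_1,\dots)$, write $x\succeq x'$ if
\begin{itemize}
\item $j\ge j'$,
\item $U_i=U'_i$ for all $i<j'$, and
\item $U_{j'}$ $j'$-dominates $U'_{j'}$, in case $j'\le d$.
\end{itemize}

We first show that if $x\ne\bot$ is settled and $x\succeq x'$, then settling $x'$ does not give $\bot$ and preserves $x\succeq x'$.
Each score in $x'$ is at most the corresponding score in $x$, which is at most its threshold.
So step~1 does not apply to $x'$.
Suppose that step~2 applies.
Then
\[
\theta_{j'}=\score_{j'}(U'_{j'})\le\score_{j'}(U_{j'})\le\theta_{j'},
\]
and domination forces $U_{j'}=U'_{j'}$.
Since $x$ is settled and $U_{j'}$ is at its threshold, we have $j>j'$.
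If $j'<d$, the new set $U'_{j'+1}$ is $U_{j'}$ when $j'+1$ is odd and $\emptyset$ when it is even.
In both cases it is dominated by $U_{j'+1}$, because $U_{j'+1}\subseteq U_{j'}$.
So each round of settling preserves the relation.

Now let $s<s'\le t$ and $x_s(t)\ne\bot$.
We prove by induction on $t$ that $x_{s'}(t)\ne\bot$ and $x_s(t)\succeq x_{s'}(t)$.
For $t=s'$ we have $x_s(t)\succeq(1;S_t\cap C)$, and the previous paragraph applies.
For the step, updating the sets of both copies preserves $\succeq$, because the updates are monotone and the sets of index below $j'$ are shared.
Settling the earlier copy only raises its phase and appends sets, as it does not enter $\bot$.
Settling the later copy is again covered by the previous paragraph.

Finally, define the potential $\Phi(x)=(j-1)(k+1)+\score_j(U_j)$ for phases $j\le d$.
Put $\Phi(x)=d(k+1)$ for complete $x$, and $\Phi(\bot)=d(k+1)+1$.
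By what we proved, $\Phi(x_s(t))\ge\Phi(x_{s+1}(t))$, with equality only if the two configurations are equal.
As $\Phi$ is nonnegative, it drops at most $d(k+1)+1$ times when $s$ runs from $0$ to $t$.

\subsubsection*{Statement (3): complexity.}
Record the phase, or $\bot$, of each configuration, which gives $(d+2)^2$ choices.
Suppose that $x_s(t)\ne\bot$.
By the relation $\succeq$, the configuration $x_{s+1}(t)$ has at most one set $U'$ that is not shared with $x_s(t)$.
For each $q\in C$, record either that $q\notin S_t$, or the largest $i\in\{0,\dots,d\}$ with $q\in U_i$ together with whether $q\in U'$.
These $2d+3$ choices per state determine the triple.
If $x_s(t)=\bot$, we record in the same way the sets of $x_{s+1}(t)$, if it has any.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection*{Statement (1): correctness.}
Fix $w$.
We say that a run \emph{picks $(M,s)$} if it is idle at position $s$ and picks $M$ on reading $w[s]$.
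It is then in the macrostate $(S_t,M,x_s(t),x_{s+1}(t))$ from $t=s+1$ up to and including the first $t$ at which the two configurations agree.

This pick keeps the run busy at position $t$ only if $s=t-1$, or $s<t-1$ and $x_s(t-1)\ne x_{s+1}(t-1)$.
The condition depends on $w$ but not on the coins.
By Lemma~\ref{lem:monitor}(2), at most $\Lambda$ pairs $(M,s)$ satisfy it for a given $t$.
Each pair is picked with probability at most $\eta$, whatever happened before.
Therefore, for $u\le t$ and any history that is idle at $u$,
\begin{equation}
\label{eq:busy}
\Pr\nolimits_w[\text{busy at }t\mid\text{the history up to }u]\le\eta\Lambda=\min(\varepsilon,1/2).
\end{equation}
Taking $u=0$, the probability of being busy at all positions from $t$ on is at most $\varepsilon$.
These events increase with $t$, so $\Pr_w[\Fin(\idle)]\le\varepsilon$.

Fix a component $B$ with its vector $\theta^*$, and let $M^*=(B,\theta^*)$.
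On a run satisfying $\Inf(\idle)$, each busy period is finite.
By Lemma~\ref{lem:monitor}(1), such a run sees each color $(B,\theta)$ with $\theta>\theta^*$ only finitely often.
It remains to show that
\begin{equation}
\label{eq:seen}
\Pr\nolimits_w[\Inf(\idle)\wedge\Fin(M^*)]=0.
\end{equation}

For $s\ge\tau$, let $c(s)\ge s$ be the first position at which the copy of $M^*$ launched at $s$ is complete.
Call $s\ge\tau$ \emph{decisive} if $c(s)<c(s+1)$.
Since $c$ is unbounded, infinitely many positions are decisive.
For a decisive $s$, the copies launched at $s$ and $s+1$ cannot agree before position $c(s)$, since the second would then be complete at $c(s)$.
So a run that picks $(M^*,s)$ still holds these copies at position $\max(c(s),s+1)$.
The first copy is complete there, and the run sees the color $M^*$.

Let $\sigma_1=0$.
Given $\sigma_i<\infty$, let $s_i$ be the first decisive position at or after $\sigma_i$, and let $\sigma_{i+1}$ be the first position after $s_i$ at which the run is idle.
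Say that attempt $i$ \emph{succeeds} if the run picks $(M^*,s_i)$.
The history up to $\sigma_i$ determines $s_i$ and the outcomes of all earlier attempts.
Given this history, the run is idle at $s_i$ with probability at least $1/2$ by~\eqref{eq:busy}.
So attempt $i$ succeeds with conditional probability at least $\eta/2$.
The probability that the attempts $i,\dots,i+N-1$ all take place and all fail is thus at most $(1-\eta/2)^N$.
Under $\Inf(\idle)$ every attempt takes place.
Letting $N\to\infty$ and taking the union over $i$ proves~\eqref{eq:seen}.

Consequently, on almost every run satisfying $\Inf(\idle)$, the largest guess seen infinitely often for each $B$ is its vector $\theta^*$.
By~\eqref{eq:positive}, such a run satisfies $\varphi_B$ if and only if $B$ accepts $w$.
Since $\BB$ is a decomposition, the run satisfies $\Yes$ if $w\in\Lang(\A)$ and $\No$ otherwise.
Runs satisfying $\Fin(\idle)$ satisfy neither formula.

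\subsubsection*{Statement (2): complexity.}
There are at most $2^n$ idle macrostates.
A reachable busy macrostate is determined by a monitor $(B,\theta)$, the set $S\setminus C$, and a triple counted in Lemma~\ref{lem:monitor}(3).
The value of $\varepsilon$ enters only through $\eta$, and $0<\eta|\MM|<1$, so the set of transitions does not depend on it.
\qed

\subsection{Proof of Corollaries~\ref{cor:nela} and~\ref{cor:nba}}

Equation~\eqref{eq:theta} gives $|\Theta_B|\le(k+1)^d$ and $|\Theta_B|\le2^{2k+d}$.
For $d=2gk+1$, the estimate $\binom ak\le(ea/k)^k$ also gives $|\Theta_B|\le(e(g+2))^{2k}$.

\subsubsection*{NELAs.}
By Proposition~\ref{prop:dec} and Lemma~\ref{lem:levels}, there are at most $2^\ell$ components, each with $k=n$, $g\le\ell$ and $d=2gn+1$.
Each contributes $2^{O(n\log(2n\ell))}$ to the sum in Theorem~\ref{thm:main}.
The bound follows from $n\log\ell=n\log n+n\log(\ell/n)\le n\log n+\ell$.
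State-based conditions are the case $\ell=n$.

\subsubsection*{NBAs.}
We use the depth bounds of Lemma~\ref{lem:depth}.
An accepting IWC or a DAC with $c$ states contributes at most $16(c+1)^2\,2^{n-c}\,7^c$.
The sizes $c$ sum to at most $n$, which gives~(1).
An accepting SCC with at most $k$ states contributes $2^{n+O(k\log k)}$, and there are at most $n$ SCCs.
This gives~(3) and, together with the previous estimate, (2).
For~(4), there is one component with $n$ states and $d=3$.
For~(5), we have $d=2r+1\le2n+1$, so $|\Theta_B|=2^{O(n)}$ and $(2d+3)^{k_B}\le5^n(r+1)^n$.
\qed

\subsection{Proof of Theorem~\ref{thm:det}}

Membership in $L_G$ does not depend on a finite prefix.
So a DELA for $L_G$ has all transitions at its reachable states and accepts $L_G$ from each of them.

Let $X=\{1,\dots,N\}$.
Consider the pairs $(p,\gamma)$ of a reachable state $p$ and an element $\gamma\in G$, where $\gamma(j)$ is read as the place of token $j$.
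Letters act on these pairs in the obvious way.
An \emph{$i$-move} reads a generator, marks a token $j\le i$, or kills a token $j<i$.
Every $(i-1)$-move is an $i$-move.
Hence we can choose $K_N\supseteq K_{N-1}\supseteq\dots\supseteq K_1$ such that $K_i$ is a bottom SCC of the graph of $i$-moves.

We claim that $(p,\gamma),(p,\gamma')\in K_i$ implies $\gamma(j)=\gamma'(j)$ for all $j\ge i$.
We use downward induction on $i$.
The induction hypothesis covers $j>i$, so $\gamma$ and $\gamma'$ map $\{1,\dots,i\}$ onto the same set $Y$.
Suppose that $\gamma(i)\ne\gamma'(i)$.

Let $u$ and $u'$ label closed walks through all $i$-moves of $K_i$, starting at $(p,\gamma)$ and $(p,\gamma')$ respectively.
Both words loop on $p$, use the same set of transitions of the DELA, and return every token to its place.
Both mark exactly the tokens that start in $Y$.
The word $u$ kills exactly those starting in $Y\setminus\{\gamma(i)\}$, and $u'$ those starting in $Y\setminus\{\gamma'(i)\}$.
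So $u^\omega\in L_G$ and $(uu')^\omega\notin L_G$.
But the runs from $p$ on these two words take the same transitions infinitely often, a contradiction.

Thus $p$ determines $\gamma$ within $K_1$.
Since $K_1$ is closed under the generators, every $\gamma\in G$ occurs in it, and the DELA has at least $|G|$ states.
For the second claim, let $G$ be the product of the symmetric groups on disjoint sets of sizes $k_1,\dots,k_m$.
\qed

\subsection{Proof of Theorem~\ref{thm:zero}}

\subsubsection*{The automaton.}
The places are the pairs $(y,b)\in\{0,1\}^m\times\{0,1\}$.
The letter $\lswap_y$ exchanges the tokens on $(y,0)$ and $(y,1)$.
The letters $\lkill_y$ and $\lmark_y$ act on the token on $(y,0)$.
Let $L$ be the resulting token language.

The NELA has the states $(b,h)\in\{0,1\}\times\{0,\dots,m\}$, all initial.
Its colors are $\lkill$, $\lmark$, and $c_{i,v}$ for $1\le i\le m$ and $v\in\{0,1\}$.
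From $(b,h)$, on a letter with index $y$, it has two kinds of transitions.
\begin{itemize}
\item It may \emph{apply} the letter and move to $(b',0)$, where $b'=1-b$ for a swap and $b'=b$ otherwise. This transition has the colors $c_{i,y_i}$ for all $i$. If $b=0$ and the letter kills or marks, it also has the color $\lkill$ or $\lmark$, respectively.
\item It may \emph{skip} the letter and move to $(b,i)$ for some $1\le i\le m$, with the single color $c_{i,1-y_i}$.
\end{itemize}
The acceptance formula is $\Inf(\lmark)\wedge\Fin(\lkill)\wedge\bigwedge_i(\Fin(c_{i,0})\vee\Fin(c_{i,1}))$.

Suppose that a token of pair $z$ witnesses $w\in L$.
A run can follow it by applying the letters with index $z$ and skipping every other letter at a bit where its index differs from $z$.
This run is accepting.
Conversely, for an accepting run there is a $z$ such that eventually no color $c_{i,1-z_i}$ occurs.
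From then on the run applies exactly the letters with index $z$, so it follows a token that witnesses $w\in L$.

\subsubsection*{The lower bound.}
Number the pairs $1,\dots,N$ with $N=2^m$, and take a $0$-Las Vegas automaton for $L$.
Since $L$ does not depend on finite prefixes, the automaton is $0$-Las Vegas for $L$ from every state reachable with positive probability.

Let $\Sigma_i$ consist of all swaps and of the letters $\lkill_j$, $\lmark_j$ with $j\le i$.
A \emph{$\Sigma_i$-class} is a bottom SCC of the graph of positive-probability $\Sigma_i$-transitions on the reachable states.
It \emph{tracks $j$} if each of its closed walks contains $\lswap_j$ an even number of times.

\smallskip\noindent\emph{Claim.}
For $i\ge1$, every $\Sigma_i$-class $K$ contains a $\Sigma_{i-1}$-class that tracks $i$.

\smallskip
The claim implies the theorem.
Applying it for $i=N,\dots,1$ gives a $\Sigma_0$-class that tracks every $i$, since tracking passes to subgraphs.
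Fix a state of this class.
The end of a walk from this state determines the parities of all $N$ swaps along the walk, and all $2^N$ parity vectors occur.
So the class has at least $2^N$ states.

To prove the claim, suppose that no $\Sigma_{i-1}$-class in $K$ tracks $i$.
Start in a state of $K$ and read independent uniform letters of $\Sigma_{i-1}$.
Consider the Markov chain on triples $(p,E,b)$, where $p$ is the current state, $E$ is the set of transitions used so far, and $b$ is the parity of the number of letters $\lswap_i$ read.
In a recurrent class of this chain, $E$ is constant and $p$ ranges over a $\Sigma_{i-1}$-class $K'\subseteq K$.
As $K'$ does not track $i$, the recurrent class is all of $K'\times\{E\}\times\{0,1\}$.
Flipping $b$ is an automorphism of it, and so preserves its unique stationary distribution.

Now stop after a number of letters chosen uniformly from $\{1,\dots,R\}$.
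As $R\to\infty$, the law of the final triple converges to a mixture of these stationary distributions.
In the limit, $b$ is uniform and independent of $(p,E)$.
Let $\nu^b_R$ be the law of the random \emph{word}, conditioned on its parity being $b$.
For each $r\ge1$, we can therefore choose $R_r$ so large that the following hold.
\begin{itemize}
\item[(a)] From every state of $K$, the laws of $(p,E)$ under $\nu^0_{R_r}$ and $\nu^1_{R_r}$ have total variation distance at most $2^{-r-3}$.
\item[(b)] Under both laws, with probability at least $1/2$ the word contains the factor $\lkill_j\,\lswap_j\,\lkill_j$ for every $j<i$.
\end{itemize}

For $b\in\{0,1\}$, draw all words $u_r,v_r$ independently from $\nu^b_{R_r}$ and put
\[
w^b=u_1\,\lkill_i\,v_1\,\lmark_i\;u_2\,\lkill_i\,v_2\,\lmark_i\cdots.
\]
In $w^1$, one token of pair $i$ receives all its kills and the other all its marks, so $w^1\in L$.
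In $w^0$, the same token receives both.
Moreover, the pairs $j>i$ are never marked, and by~(b) almost surely both tokens of each pair $j<i$ are killed infinitely often.
So $w^0\notin L$ almost surely.
Starting from a state of $K$, the probability of $\Yes$ is thus $1$ on $w^1$ and $0$ on $w^0$.

On the other hand, both runs stay in $K$.
By~(a), we can couple them block by block so that, with probability at least $1-2\sum_r2^{-r-3}=3/4$, they use the same set of transitions and end in the same state in every block.
On this event they take the same transitions infinitely often.
So the two probabilities of $\Yes$ differ by at most $1/4$, a contradiction.
\qed

\subsection{Proof of Theorem~\ref{thm:subset}}

Let $m=n-1$.
The letters are the subsets and the elements of $\{1,\dots,m\}$.
On a subset $X$, the initial state moves to every state $q_i$ with $i\in X$.
The only transition of $q_i$ is an accepting loop on the letter $i$.
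This NBA has the stated form, and it accepts $X\,i^\omega$ if and only if $i\in X$.

Take an $\varepsilon$-Las Vegas automaton with $N$ states.
Choose $X$ uniformly, with indicator bits $X_1,\dots,X_m$, and let $Y$ be the state after reading $X$.
Running the automaton from $Y$ on $i^\omega$ recovers $X_i$ with probability at least $1-\varepsilon$.
By Fano's inequality, the mutual information $\mathrm I(X_i;Y)$ is at least $1-H(\varepsilon)$.
Since the bits are independent,
\[
\log_2N\ \ge\ \mathrm I(X;Y)\ \ge\ \sum_{i=1}^m\mathrm I(X_i;Y)\ \ge\ (1-H(\varepsilon))\,m,
\]
as required.
\qed

\end{document}
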